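# Fair Clustering via a Single Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Pre-processing methods for fair clustering tie instances from different protected groups together once, and then cluster the tied instances. Kim et al. (2025) showed by example that this loses utility compared with optimizing the alignment and the centers jointly. We bound this loss under perfect fairness, when the alignment is chosen before the number of clusters $K$. For $K$-means with two equal groups, the minimum-cost matching loses a worst-case factor of exactly $2+\sqrt2$. In contrast, every dataset admits a random alignment whose expected cost is at most twice the optimum for every $K$. This alignment is built from optimal fair clusterings, so the result is existential. The factor $2$ cannot be improved in general. With $g$ equal groups, or with two groups in ratio $1:(g-1)$ and hard assignments, there are datasets on which every random alignment loses a factor of at least $2-1/g$. For two equal groups, we place the best factor between $1.73$ and $2$ for $K$-means, and show that it is exactly $e/(e-1)$ for $K$-median with the $L_1$ norm.

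## 1. Introduction

A clustering is perfectly fair if every cluster contains the protected groups in the same proportions as the whole dataset. Since a union of fair sets is fair, one can first align the groups into small fair blocks and then cluster the blocks without any constraint. Chierichetti et al. (2017) introduced this approach and called the blocks fairlets. The blocks do not depend on $K$, so they can be reused whenever $K$ changes.

Kim et al. (2025) decomposed the fair $K$-means cost into the transport cost of an alignment and the clustering cost of the aligned points. Their algorithm, Fair Clustering via Alignment (FCA), optimizes the alignment together with the centers. They argue that this is its advantage over pre-processing, and illustrate the point with an example where the cost falls from $10.22$ to $9.82$.

We ask how large this advantage can be, and how much of it remains against the *best possible* alignment chosen without knowing $K$.

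**Related works for pre-processing.** Let $\tau$ be the approximation ratio of the standard $K$-means algorithm applied to the blocks. For two equal groups, Schmidt et al. (2019) proved a ratio of $1+5.5\tau$ for the minimum-cost matching. Song et al. (2024) obtained $1+4\tau+\epsilon$ with fractional blocks and general groups. The best ratio we know of is $1+2\tau+\epsilon$, due to Cheng et al. (2026). Their relaxation does not involve $K$, so with $\tau=1$ it gives a single fractional alignment within $3+\epsilon$ of optimal for all $K$. They also prove NP-hardness below $3$ for general proportion constraints. Our lower bounds are of a different kind, as they hold with unlimited computation.

Schmidt et al. (2026) study aligning before clustering for low-rank optimal transport, a different objective, and obtain a factor of at most $2+\sqrt2$ for kernel costs. The upper bound in our Theorem 3.2 is a counterpart for fair $K$-means. Guarantees for all $K$ at once are also studied in incremental and hierarchical clustering (Lin et al., 2010; Arutyunova & Röglin, 2022). There the solutions must be nested, whereas ours only share their blocks.

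**Our contributions.** All results concern perfect fairness with disjoint groups, and clusterings that keep each block together.

- We construct datasets on which low transport cost is incompatible with low cost at a smaller $K$. They determine the exact worst-case ratio of minimum-transport alignments for $G$ equal groups. It is $2+\sqrt2$ for $G=2$ and tends to $5$ as $G$ grows.
- The same construction gives a lower bound of $2-1/G$ for every random alignment of $G$ equal groups. Two values of $K$ suffice, and a constant factor more clusters does not help.
- We prove the matching upper bound $2$ for all datasets. It is achieved in expectation with $K$ clusters, or by one fixed coupling with $4K$ clusters.
- For $K$-median with two equal groups, we prove an upper bound of $e/(e-1)$ in expectation for every norm, and show that it is tight for $L_1$.

Full proofs are given in Appendix B.

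## 2. Preliminaries

**Notations.** Let $\mathcal X$ be a dataset of $n$ instances in $\mathbb R^d$, partitioned into groups $\mathcal X_0,\dots,\mathcal X_{G-1}$ with $G\ge2$. Write $n_s=|\mathcal X_s|$ and $\pi_s=n_s/n$. Let $X$ follow the uniform distribution $\mathbb P$ on $\mathcal X$, and let $S$ be its group. The norm is Euclidean unless stated otherwise.

**Definition of alignment.** An *alignment* is a finite family $\mathbb Q=\{(q_b,\nu_b)\}_b$ of weights $q_b>0$ and distributions $\nu_b$ on $\mathcal X$, called *blocks*, such that
$$\sum_b q_b\nu_b=\mathbb P,\qquad \nu_b(\mathcal X_s)=\pi_s\quad\text{for all }b,s.$$
It is a *coupling* if each block contains exactly one instance of each group. Couplings are the alignments used by FCA. An alignment is *hard* if its blocks are the uniform distributions on the parts of a partition of $\mathcal X$. Matchings and fairlet decompositions are hard.

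The *soft model* allows all alignments and probabilistic cluster assignments. The *hard model* allows only hard alignments and deterministic assignments.

**Clustering objective function.** Let $m_b$ be the mean of $\nu_b$, called its *aligned point*. Write $\operatorname{Var}(\nu_b)=\mathbb E_{\nu_b}\|X-m_b\|^2$. Given centers $\boldsymbol\mu=\{\mu_k\}$, sending each block to its best center costs
$$C(\mathbb Q,\boldsymbol\mu):=\sum_b q_b\min_k\mathbb E_{\nu_b}\|X-\mu_k\|^2=\underbrace{\sum_b q_b\operatorname{Var}(\nu_b)}_{\text{transport cost }T(\mathbb Q)}+\sum_b q_b\min_k\|m_b-\mu_k\|^2.\tag{1}$$
This is the decomposition of Kim et al. (2025). For a pair, the variance is $\pi_0\pi_1\|x_0-x_1\|^2$. This agrees with their Theorem 3.1, while their Theorem 3.3 prints the coefficient $2\pi_0\pi_1$. We use the identity (1).

Let $C_K(\mathbb Q)=\min_{|\boldsymbol\mu|\le K}C(\mathbb Q,\boldsymbol\mu)$. A perfectly fair $K$-clustering is itself an alignment with at most $K$ blocks. Conversely, merging the blocks sent to each center gives a perfectly fair clustering. Hence the optimal fair cost in either model is
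$$\mathrm{OPT}_K=\min_{\mathbb Q}C_K(\mathbb Q)=\min\{T(\mathbb Q):\mathbb Q\text{ has at most }K\text{ blocks}\}.$$

**Proposition 2.1** (Splitting blocks). *Every alignment can be split into a coupling, and every hard alignment into a fairlet decomposition, without increasing $T$ or any $C(\cdot,\boldsymbol\mu)$. In both models, $\mathrm{OPT}_K=\mathrm{OPT}_n$ for $K\ge n$.*

**Definition of the price of pre-processing.** The *price* of a dataset is the infimum of all $\alpha$ for which some random alignment satisfies
$$\mathbb E\,C_K(\mathbb Q)\le\alpha\,\mathrm{OPT}_K\qquad\text{for every }K\ge1.$$
The distribution of $\mathbb Q$ may depend on the data in any way, but not on $K$. The centers are chosen after both $\mathbb Q$ and $K$ are known.

## 3. Lower bounds for pre-processing

We describe the construction in Section 3.1. We apply it to minimum-transport alignments in Section 3.2, and to arbitrary alignments in Section 3.3.

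### 3.1. Construction: stars and lines

The idea is simplest for two groups. Take a high-dimensional cube of side $2(1+r)$. On each edge, place one instance of each group, one at distance $1$ from either end. Pairing the two instances on an edge has transport cost $r^2$. However, it moves both of them away from their nearest vertices, which are the good centers when $K$ is smaller.

In general, fix $g\ge2$, a positive multiple $N$ of $g$, and $r\in(0,1]$. Put $\theta=1-1/g$. Let $v_0,\dots,v_{g-1}\in\mathbb R^{g-1}$ be unit vectors forming a regular simplex centered at the origin. Then $\|v_a-v_{a'}\|^2=2/\theta$ for $a\ne a'$.

For $z\in\mathbb Z_g^N$ and $i\in[N]$, define $x(z,i)\in(\mathbb R^{g-1})^N$ by
$$x(z,i)_j=\begin{cases}r\,v_{z_j},&j=i,\\(1+r)\,v_{z_j},&j\ne i.\end{cases}$$
Give this instance the color $i+\sum_jz_j \bmod g$. There are $n=Ng^N$ instances. We use them in two settings:

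- **(a)** the soft model, with $G=g$ equal groups given by the colors;
- **(b)** the hard model, with two groups in ratio $1:(g-1)$, given by color $0$ and all other colors.

A *star* consists of the $N$ instances with a given $z$. A *line* consists of the $g$ instances obtained from $x(z,i)$ by varying $z_i$. Each star and each line contains all colors equally often, so it is perfectly fair in both settings.

The instances of a star are at distance $1$ from the point $((1+r)v_{z_j})_j$. Those of a line are at distance $r$ from their mean. Therefore, with $K_1=g^N$ and $K_2=n/g$,
$$\mathrm{OPT}_{K_1}\le1,\qquad \mathrm{OPT}_{K_2}\le r^2.\tag{2}$$

**Proposition 3.1** (Trade-off between transport and clustering). *In either setting, for every alignment $\mathbb Q$ there is a number $\ell=\ell(\mathbb Q)\ge0$ such that, for all integers $\kappa\ge1$,*
$$T(\mathbb Q)\ge\theta(1-\ell)+r^2\ell,\qquad C_{\kappa K_1}(\mathbb Q)\ge1+2r(1+r)\ell-\frac{9\kappa g}{N}.\tag{3}$$

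The number $\ell$ measures how often the alignment ties together instances of the same line. It equals $0$ for the partition into stars and $1$ for the partition into lines.

### 3.2. Case of minimum-transport alignments

A *minimum-transport alignment* minimizes $T$ in the soft model. For two equal groups, the minimum-cost matching is one. In general, the aligned points form a Wasserstein barycenter of the groups (Agueh & Carlier, 2011).

**Theorem 3.2** (Exact ratio of minimum transport). *Consider $G\ge2$ equal groups in the soft model, and let $\theta=1-1/G$.*

*(i) Let $\mathbb Q$ be a minimum-transport alignment, and let $\boldsymbol\mu$ be a $\tau$-approximate weighted $K$-means solution on its aligned points, where $\tau\ge1$. Then*
$$C(\mathbb Q,\boldsymbol\mu)\le\big(\theta+\tau(1+\sqrt\theta)^2\big)\,\mathrm{OPT}_K.$$

*(ii) For every $\delta>0$ and integer $\kappa\ge1$, there are a dataset and a value $K$ with $\mathrm{OPT}_K>0$ such that every minimum-transport alignment satisfies*
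$$C_{\kappa K}(\mathbb Q)\ge\big(\theta+(1+\sqrt\theta)^2-\delta\big)\,\mathrm{OPT}_K.$$

**Remark 3.3** (Comparison to joint optimization). For two equal groups and $\tau=1$, the worst-case ratio is thus exactly $2+\sqrt2\approx3.41$. The example of Kim et al. (2025) has ratio about $1.04$. In our construction, the centers of the stars are asymptotically optimal even for the minimum-cost matching. Re-optimizing the alignment for these same centers gives cost at most $1$, so the loss comes from keeping the alignment fixed.

### 3.3. Case of arbitrary alignments

An alignment with small $\ell$ is poor at $K_2$, and one with large $\ell$ is poor at $K_1$. Both bounds in (3) are affine in $\ell$, so randomization does not remove the conflict.

**Theorem 3.4** (Lower bound on the price). *Fix integers $g\ge2$ and $\kappa\ge1$. In each of the settings (a) and (b), there is a dataset on which every random alignment satisfies*
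$$\mathbb E\,C_{\kappa K}(\mathbb Q)\ge\Big(2-\frac1g\Big)\mathrm{OPT}_K>0\qquad\text{for some }K\in\{K_1,K_2\}.$$
*For $g=2$, the factor can be raised to $1.73$.*

## 4. Proposed algorithms

### 4.1. A random alignment with price two

Suppose that a fair clustering is available for each value of $K$. A coarse one can be reused at larger $K$, but its cost may be too high there. A fine one must be merged at smaller $K$, which is expensive if it moves instances away from the coarse centers. Algorithm 1 balances these two risks.

For an alignment $\mathbb Q$, draw a block index $B$ with probabilities $(q_b)$ and then draw $X\sim\nu_B$. Define the *displacement* of $\mathbb Q$ by
$$u_{\mathbb Q}(x)=x-\mathbb E[m_B\mid X=x],$$
and write $\langle u,u'\rangle=\mathbb E[u(X)^\top u'(X)]$.

> **Algorithm 1** (Random alignment)
>
> **Input:** Perfectly fair clusterings $\mathbb Q_1,\dots,\mathbb Q_L$ with at most $K_1<\dots<K_L$ clusters, respectively.
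>
> 1. Compute $t_j=T(\mathbb Q_j)$ and $u_j=u_{\mathbb Q_j}$.
> 2. Set $M_{ij}=t_j$ for $j\le i$, and $M_{ij}=2t_j+t_i-2\langle u_i,u_j\rangle$ for $j>i$.
> 3. By linear programming, find a probability vector $p$ with $\sum_jM_{ij}p_j\le2t_i$ for all $i$.
> 4. Draw $J\sim p$.
>
> **Output:** The alignment $\mathbb Q_J$.

By Proposition 2.1, the output can be split into a coupling or, in the hard model, into fairlets.

**Theorem 4.1** (Upper bound on the price). *The linear program in Algorithm 1 is always feasible, and $\mathbb E\,C_{K_i}(\mathbb Q_J)\le2t_i$ for all $i$. Consequently, every dataset has price at most $2$, in both models and for any number and sizes of groups.*

Together with Theorem 3.4, this shows that **the supremum of the price over all datasets is exactly $2$** in both models. In the hard model, the supremum over datasets with two groups is already $2$.

**Remark 4.2** (Computation). Algorithm 1 takes polynomial time once its inputs are given. The factor $2$ uses optimal inputs, and $\rho$-approximate inputs give $2\rho$. The theorem therefore does not provide a better polynomial-time approximation for fair $K$-means.

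### 4.2. Removing the randomness

In the soft model, the random choice can be replaced by a mixture, at the expense of additional centers.

**Proposition 4.3** (One fixed coupling). *In the soft model, every dataset has a coupling $\mathbb Q$ with $C_{4K}(\mathbb Q)\le2\,\mathrm{OPT}_K$ for all $K$.*

By Theorem 3.4, the factor $2$ cannot be lowered for all datasets, even if $4$ is replaced by any other constant.

### 4.3. Extension to $K$-median

We now replace $\|X-\mu_k\|^2$ in the definition of $C$ by an unsquared norm. For two equal groups, the price can again be determined exactly.

**Theorem 4.4** (Price for $K$-median). *Consider two groups of equal size, in either model.*

*(i) For every norm and every dataset, there is a random matching with $\mathbb E\,C_K(\mathbb Q)\le\frac e{e-1}\mathrm{OPT}_K$ for all $K$.*

*(ii) For the $L_1$ norm, every $\delta>0$ and every integer $\kappa\ge1$, there is a dataset on which every random alignment satisfies $\mathbb E\,C_{\kappa K}(\mathbb Q)\ge(\frac e{e-1}-\delta)\mathrm{OPT}_K$ for some $K$ with $\mathrm{OPT}_K>0$.*

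## 5. Conclusion and discussion

We have measured the largest possible benefit of optimizing the alignment together with the centers. For $K$-means, it is a factor of $2+\sqrt2$ against the minimum-cost matching of two equal groups. Against the best random alignment chosen before $K$, it is a factor of $2$ over all group structures.

Two questions remain open. For two equal groups, we only know that the worst-case $K$-means price lies in $[1.73,2]$. We also do not know whether one fixed coupling achieves the factor $2$ without extra clusters. For that problem, the best upper bound we know remains the $3+\epsilon$ of Cheng et al. (2026).

## A. Supplementary discussion

### A.1. Sharing an alignment across fairness levels

The variant FCA-C of Kim et al. (2025) relaxes fairness by letting pairs of total mass at most $\varepsilon$ separate. Theorem 4.1 has no constant-factor analogue when $\varepsilon$ varies instead of $K$.

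Take $\mathcal X_0=\{0,\dots,m-1\}$, $\mathcal X_1=\{1,\dots,m\}$ and $K=m+1$. At $\varepsilon=1/m$ the optimal cost is zero: pair equal points, and let the pair $(0,m)$ separate.

A random coupling with a finite ratio at this level must therefore, almost surely, put mass at most $1/m$ on pairs of unequal points. The points $0$ and $m$ each have marginal mass $1/m$ and occur only in such pairs. Hence the pair $(0,m)$ has mass $1/m$.

At $\varepsilon=0$, this coupling costs at least $m/4$, while matching $j$ with $j+1$ costs $1/4$. The ratio is thus at least $K-1$.

## B. Proofs of the theorems

### B.1. Proof of Proposition 2.1

Replace each block $(q,\nu)$ by the blocks $\sum_s\pi_s\delta_{x_s}$, one for each tuple $(x_s)\in\prod_s\mathcal X_s$, with weights $q\prod_s(\nu(x_s)/\pi_s)$. Discard those of weight zero. The new blocks average to $\nu$.

In the hard model, the group counts of a block are an integer multiple of the vector $(n_s/\gcd(n_0,\dots,n_{G-1}))_s$. The block therefore splits into fairlets having exactly this vector of counts.

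Both $\min_k\mathbb E_\nu\|X-\mu_k\|^2$ and $\operatorname{Var}(\nu)=\min_y\mathbb E_\nu\|X-y\|^2$ are concave in $\nu$. Hence splitting increases neither $C$ nor $T$. The argument for $C$ also applies to unsquared norms.

The last claim is immediate in the hard model. In the soft model, minimizing $T$ over couplings is a linear program with $n$ equality constraints. It has an optimal solution with at most $n$ blocks, which minimizes $T$ over all alignments. ∎

### B.2. Proof of Proposition 3.1

Every block $\nu$ satisfies
$$\nu(x)\le1/g\qquad\text{for all }x\in\mathcal X.\tag{4}$$
In setting (a), the whole group of $x$ has mass $1/g$. In setting (b), the block is uniform on a set whose size is a multiple of $g$. This is the only consequence of fairness that we use. Put $\beta=2r(1+r)$.

*Step 1: distances.* For $x=x(z,i)$ and $x'=x(z',i')$, let $\phi(x,x')=\mathbb 1(z_i\ne z'_i)$. Distinct instances on one line have squared distance $2r^2/\theta$. We claim that instances on different lines satisfy
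$$\|x-x'\|^2\ge2+\frac\beta\theta\big(\phi(x,x')+\phi(x',x)\big).\tag{5}$$

If $i\ne i'$, component $i$ contributes
$$\|rv_{z_i}-(1+r)v_{z'_i}\|^2=1+r(1+r)\|v_{z_i}-v_{z'_i}\|^2=1+\frac\beta\theta\phi(x,x').$$
Component $i'$ contributes the symmetric term, which gives (5).

If $i=i'$, then $z_j\ne z'_j$ for some $j\ne i$, and component $j$ contributes $2(1+r)^2/\theta\ge2$. This suffices when $z_i=z'_i$. Otherwise, components $i$ and $j$ together contribute
$$\frac2\theta\big((1+r)^2+r^2\big)=\frac2\theta(1+\beta)\ge2+\frac{2\beta}\theta.$$

*Step 2: transport cost.* Let $\lambda(\nu)$ be the probability that two independent draws from $\nu$ are distinct instances on the same line. Define
$$\ell=\frac1\theta\sum_bq_b\lambda(\nu_b).$$
By (4), the two draws are distinct with probability at least $\theta$. They thus lie on different lines with probability at least $\theta-\lambda(\nu)$. The variance is half their expected squared distance, so
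$$\operatorname{Var}(\nu)\ge\theta-\lambda(\nu)+\frac{r^2}\theta\lambda(\nu).$$
Averaging over the blocks gives the first inequality in (3).

*Step 3: a bound for each block.* We show that
$$\mathbb E_{X\sim\nu}\,\phi(X,x')\ge\lambda(\nu)\qquad\text{for every }x'\in\mathcal X.\tag{6}$$
On each line, exactly one instance $x$ has $\phi(x,x')=0$. Let $a_1$ be its mass under $\nu$, and let $a_2,\dots,a_g$ be the other masses on the line. The line contributes $\sum_{j\ge2}a_j$ to the left side of (6). By (4), its contribution to the right side is
$$\sum_{j\ne j'}a_ja_{j'}=\sum_{j\ge2}a_j\Big(2a_1+\sum_{j'\ge2,\ j'\ne j}a_{j'}\Big)\le\sum_{j\ge2}a_j.$$
Summing over the lines proves (6).

*Step 4: clustering cost.* Fix at most $K=\kappa K_1$ centers and send each block to its best center. Let $w_k$ be the total weight of the blocks in cluster $k$. Draw $k$ with probability $w_k$. Then draw two block–instance pairs $(B,X)$ and $(B',X')$ independently from cluster $k$. Each of $B$ and $B'$ has marginal distribution $(q_b)$.

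The average cost within a cluster is at least its variance, so
$$C(\mathbb Q,\boldsymbol\mu)\ge\tfrac12\,\mathbb E\|X-X'\|^2.$$

Let $F$ be the event that $X$ and $X'$ lie on the same line, including the case $X=X'$. A line has mass $g/n$ under $\mathbb P$, and hence conditional mass at most $g/(nw_k)$ in cluster $k$. Thus
$$\Pr(F)\le\sum_{k:\,w_k>0}w_k\frac g{nw_k}\le\frac{Kg}n=\frac{\kappa g}N.$$

By (5), we always have
$$\tfrac12\|X-X'\|^2\ge1+\frac\beta{2\theta}\big(\phi(X,X')+\phi(X',X)\big)-\Big(1+\frac\beta\theta\Big)\mathbb 1_F,$$
since the right side is nonpositive on $F$.

Given $(B,X')$, the instance $X$ has distribution $\nu_B$. So (6) gives $\mathbb E\,\phi(X,X')\ge\theta\ell$, and by symmetry $\mathbb E\,\phi(X',X)\ge\theta\ell$. Finally, $1+\beta/\theta\le9$ because $r\le1$ and $\theta\ge1/2$. Taking expectations gives the second inequality in (3). ∎

### B.3. Proof of Theorem 3.2

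*Proof of (i).* Let $Z$ be the cluster of $X$ in an optimal fair $K$-clustering. Fairness means that $Z$ is independent of $S$. Define
$$\mu_k^*=\mathbb E[X\mid Z=k],\qquad \mu_k^s=\mathbb E[X\mid Z=k,S=s],\qquad V=\mathbb E\|X-\mu^S_Z\|^2.$$
Then $V\le\mathbb E\|X-\mu^*_Z\|^2=\mathrm{OPT}_K$.

We first bound $T=T(\mathbb Q)$. Draw a cluster $Z$, and independently draw one instance $X_s$ of each group from it. This defines a coupling $\mathbb Q'$ with aligned point $m=\frac1G\sum_sX_s$. Conditional independence gives $\mathbb E\|m-\mu_Z^*\|^2=V/G$. Hence $\mathrm{OPT}_K=T(\mathbb Q')+V/G$, and minimality of $\mathbb Q$ gives
$$T\le\mathrm{OPT}_K-V/G.\tag{7}$$

We next cluster the aligned points with the centers of a single group, an idea also used by Böhm et al. (2021). Draw $(B,X)$ from $\mathbb Q$, and then draw $Z$ given $X$. Since the blocks are fair, $B$ is independent of $S$. For each $s$, the optimal $K$-means cost $D$ of the aligned points is therefore at most $\mathbb E[\|m_B-\mu^s_Z\|^2\mid S=s]$. Averaging over $s$ and applying Minkowski's inequality,
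$$D\le\mathbb E\|(m_B-X)+(X-\mu_Z^S)\|^2\le(\sqrt T+\sqrt V)^2.$$

If $\mathrm{OPT}_K=0$, then $T=V=D=0$ and the claim holds. Otherwise, scale so that $\mathrm{OPT}_K=1$. By (1) and (7),
$$C(\mathbb Q,\boldsymbol\mu)\le T+\tau D\le1+\tau+\Big(\tau-\frac{1+\tau}G\Big)V+2\tau\sqrt{V-V^2/G}.$$
Since $G\ge2$ and $\tau\ge1$, the right side is nondecreasing in $V\in[0,1]$. At $V=1$ it equals $\theta+\tau(1+\sqrt\theta)^2$.

*Proof of (ii).* Use setting (a) with $r^2<\theta$. The partition into lines has transport cost $r^2$, so every minimum-transport alignment has $T\le r^2$. The first inequality in (3) then forces $\ell\ge1$. The second gives
$$C_{\kappa K_1}(\mathbb Q)\ge r^2+(1+r)^2-9\kappa G/N.$$
Take $r$ close to $\sqrt\theta$ and $N$ large, and apply (2). The optimum is positive because different groups occupy different locations. ∎

### B.4. Proof of Theorem 3.4

Take $r^2<\theta$, and put $A=\theta/r^2-1$ and $\beta=2r(1+r)$. For a random alignment, let $\bar\ell=\mathbb E\,\ell(\mathbb Q)$. Since $C_K\ge T$ for every $K$, Proposition 3.1 gives
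$$\mathbb E\,C_{\kappa K_1}(\mathbb Q)\ge1+\beta\bar\ell-\frac{9\kappa g}N,\qquad \mathbb E\,C_{\kappa K_2}(\mathbb Q)\ge r^2\big(1+A(1-\bar\ell)\big).$$
For every real $\bar\ell$, we have $\max\{\beta\bar\ell,A(1-\bar\ell)\}\ge A\beta/(A+\beta)$. Both optima are positive, as in B.3. By (2), for large $N$ one of the two ratios is at least
$$1+\frac{A\beta}{A+\beta}-\frac{9\kappa g}N.$$

For $r=1/2$, we have $A=3-4/g$ and $\beta=3/2$. The first two terms sum to
$$2-\frac4{9g-8}>2-\frac1g.$$
For $g=2$ and $r=2/5$, we have $A=17/8$ and $\beta=28/25$. The first two terms sum to $1+476/649>1.73$. In both cases, a sufficiently large $N$ completes the proof. ∎

### B.5. Proof of Theorem 4.1

*Step 1: the matrix $M$ bounds the costs.* Let $\boldsymbol\mu^{(i)}$ be the set of aligned points of $\mathbb Q_i$, which has size at most $K_i$. For $j\le i$, we have $|\boldsymbol\mu^{(j)}|\le K_i$ and
$$C(\mathbb Q_j,\boldsymbol\mu^{(j)})=t_j=M_{ij}.\tag{8}$$

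For $j>i$, we use an expansion that appears as eq. (6) of Cheng et al. (2026). Draw $X\sim\mathbb P$. Given $X$, independently draw its block in $\mathbb Q_i$ and its block in $\mathbb Q_j$, with aligned points $m$ and $m'$. Then
$$\mathbb E\|m'-m\|^2=\mathbb E\|(X-m)-(X-m')\|^2=t_i+t_j-2\langle u_i,u_j\rangle.$$
Since $m\in\boldsymbol\mu^{(i)}$, identity (1) gives
$$C(\mathbb Q_j,\boldsymbol\mu^{(i)})\le t_j+\mathbb E\|m'-m\|^2=M_{ij}.\tag{9}$$
Thus $C_{K_i}(\mathbb Q_j)\le M_{ij}$ for all $i$ and $j$.

*Step 2: feasibility.* Let $H_{ij}=M_{ij}-2t_i$. For $i<j$,
$$H_{ij}+H_{ji}=\big(2t_j-t_i-2\langle u_i,u_j\rangle\big)+(t_i-2t_j)=-2\langle u_i,u_j\rangle.$$
By Jensen's inequality, $H_{ii}=-t_i\le-\langle u_i,u_i\rangle$. Hence every probability vector $w$ satisfies
$$w^\top Hw\le-\Big\langle\sum_iw_iu_i,\sum_iw_iu_i\Big\rangle\le0.$$
Von Neumann's minimax theorem, over probability vectors $p$ and $w$, now gives
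$$\min_p\max_w w^\top Hp=\max_w\min_p w^\top Hp\le\max_w w^\top Hw\le0.$$
So some $p$ satisfies $(Hp)_i\le0$ for all $i$, which is the required system. By Step 1, $\mathbb E\,C_{K_i}(\mathbb Q_J)\le2t_i$.

*Step 3: the price.* Take $L=n$, $K_i=i$ and optimal inputs, so that $t_i=\mathrm{OPT}_i$. Proposition 2.1 covers $K>n$. In the hard model, the inputs and hence the output are hard. ∎

### B.6. Proof of Proposition 4.3

Apply Theorem 4.1 with optimal inputs for $K_i=2^{i-1}$, where $L$ is chosen so that $K_L\ge n$. Let $\mathbb Q$ consist of the blocks of all $\mathbb Q_j$ with $p_j>0$, with their weights multiplied by $p_j$.

Given $K$, let $i$ be the least index with $K_i\ge\min\{K,n\}$. Use the centers $\boldsymbol\mu=\bigcup_{j\le i}\boldsymbol\mu^{(j)}$. There are fewer than $2K_i\le4K$ of them. By (8) and (9),
$$C(\mathbb Q,\boldsymbol\mu)=\sum_jp_jC(\mathbb Q_j,\boldsymbol\mu)\le\sum_jp_jM_{ij}\le2\,\mathrm{OPT}_{K_i}\le2\,\mathrm{OPT}_K.$$
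Finally, split $\mathbb Q$ into a coupling by Proposition 2.1. ∎

### B.7. Proof of Theorem 4.4

By the splitting argument in B.1, it suffices to consider couplings. For fixed centers, the cost is linear in the coupling. Couplings of two equal groups are mixtures of matchings, by the Birkhoff–von Neumann theorem. Hence $\mathrm{OPT}_K$ is attained by a matching $\mathbb Q_K$ with centers $\boldsymbol\mu^{(K)}$. It is the same in both models and is constant for $K\ge n/2$.

*Proof of (i).* Send a pair $(x_0,x_1)$ to the center nearest to $x_0$ or to the center nearest to $x_1$, whichever is cheaper. By the triangle inequality, the average distance of the pair to that center is at most
$$\tfrac12\big(\operatorname{dist}(x_0,\boldsymbol\mu)+\operatorname{dist}(x_1,\boldsymbol\mu)\big)+\tfrac12\|x_0-x_1\|.$$
Take $\boldsymbol\mu=\boldsymbol\mu^{(K)}$ and average over the pairs of $\mathbb Q_J$. The first term averages to at most $\mathrm{OPT}_K$, and the second to at most $\mathrm{OPT}_J$. This is the fairlet argument of Chierichetti et al. (2017). If $J\le K$, we may instead use $\boldsymbol\mu^{(J)}$. Therefore
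$$C_K(\mathbb Q_J)\le\mathrm{OPT}_J+\mathbb 1(J>K)\,\mathrm{OPT}_K.\tag{10}$$

We choose $J$ by a random threshold, as in randomized ski rental (Karlin et al., 1994). Let $\alpha=e/(e-1)$ and $t=\mathrm{OPT}_n$. If $t=0$, then $J=n$ suffices by (10). Otherwise, draw $Y\in[1,e]$ with density $\alpha/y^2$, and let $J$ be the least index with $\mathrm{OPT}_J\le Yt$. Then $\mathbb EY=\alpha$, and $\Pr(Y<y)\le\alpha(1-1/y)$ for every $y\ge1$.

Write $\mathrm{OPT}_K=yt$. Since $J>K$ implies $Y<y$, inequality (10) gives
$$\mathbb E\,C_K(\mathbb Q_J)\le\alpha t+\alpha(1-1/y)\,yt=\alpha\,\mathrm{OPT}_K.$$

*Proof of (ii).* Fix $L\ge2$ and $\eta\in(0,1)$, and put $t_i=(1-1/L)^{i-1}$. Choose even integers $N_L,\dots,N_1$, in this order, such that
$$N_i\ge\frac{2\kappa}\eta\prod_{j>i}N_j.$$
For each $z\in\prod_i[N_i]$, take the instance $(t_1\mathbf e_{z_1},\dots,t_L\mathbf e_{z_L})\in\prod_i\mathbb R^{N_i}$, where the $\mathbf e_a$ are standard basis vectors. Its group is the parity of $\sum_iz_i$. The groups have equal size and occupy different locations, so all optima are positive.

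Varying only $z_i$ gives a fair cluster. Its instances are at distance $t_i$ from the point obtained by setting component $i$ to zero. Thus $\mathrm{OPT}_{K_i}\le t_i$ for $K_i=n/N_i$.

Fix a coupling $\mathbb Q$, and let $p_j$ be the probability that the two instances of a pair first differ in component $j$. From component $j$ alone, such a pair pays at least $t_j$ at any center.

Now fix $i$ and at most $\kappa K_i$ centers. Call an instance *exceptional* if its distance to some center, measured on the first $i$ components, is less than $t_i$. Distinct prefixes $(z_1,\dots,z_i)$ are at distance at least $2t_i$. Each center therefore makes at most $\prod_{j>i}N_j$ instances exceptional. The exceptional fraction of group $0$ is at most
$$\frac{\kappa K_i\prod_{j>i}N_j}{n/2}\le\eta.$$

If a pair first differs in a component $j>i$, its two instances agree on the first $i$ components. Unless they are exceptional, the pair pays at least $t_i$ there as well. Hence
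$$C_{\kappa K_i}(\mathbb Q)\ge\sum_jp_j\big(t_j+\mathbb 1(i<j)\,t_i\big)-\eta.$$

We have $t_j+\frac1L\sum_{i<j}t_i=1$ for every $j$. Averaging over $i$, and then over a random coupling, gives
$$\frac1L\sum_i\mathbb E\,C_{\kappa K_i}(\mathbb Q)\ge1-\eta,\qquad\text{while}\qquad\frac1L\sum_i\mathrm{OPT}_{K_i}\le1-(1-1/L)^L.$$
So some $K_i$ has ratio at least $(1-\eta)/(1-(1-1/L)^L)$. This tends to $e/(e-1)$ as $\eta\to0$ and $L\to\infty$. ∎
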